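# Second-order terms of the optimal mistake bounds for prediction with expert advice

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the second-order term of the optimal randomized mistake bound $M$ for binary prediction with $n$ experts, one of which errs at most $k$ times. Let $D$ be the mistake bound of the Binomial Weights algorithm. First, an efficient learner and a matching adversary show that $2M-D+2=\Theta(\sqrt{1+k/\ln n})$ for all $n\ge2$ and $k\ge0$. Cesa-Bianchi, Freund, Helmbold and Warmuth asked whether a loss of $D/2+O(1)$ is achievable. It is, exactly when $k=O(\ln n)$. The best previous general upper bound on this term was larger by a factor $\sqrt{\ln n}$, and was known to be tight only for $n=2$. Next, a new adversary for deterministic learners gives, up to a universal factor, the number of experts needed to force $d$ mistakes, for every $d>2k$. It follows that the same second-order term separates $M$ from half the optimal deterministic bound whenever $k\le\beta^n$ with $\beta<4$ fixed. The base $4$ is sharp.

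## 1 Introduction

One of the oldest problems in online learning is to find how many mistakes are unavoidable when predicting bits with the advice of $n$ experts, the best of which errs at most $k$ times (Vovk, 1990; Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 1997). The answer is the worst-case cost of learning a class of $n$ hypotheses from a sequence with $k$ corrupted labels. It also measures what a learner gains from randomization, which can at best halve the number of mistakes.

The reference point is the Binomial Weights algorithm of Cesa-Bianchi et al. (1996). It is deterministic, and its mistake bound $D$ is defined implicitly through a binomial tail. The main problem left open in that work is whether a randomized learner can achieve $D/2$ plus a constant.

Two partial answers point in opposite directions. Abernethy et al. (2006) obtain a constant excess when $n$ is large enough in terms of $k$. Filmus et al. (2023) prove that the excess is always $O(\sqrt D)$, and that it has this order when $n=2$. These results leave open the size of the excess for general $n$ and $k$, and the range in which it is bounded.

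We do not treat learners that must pick a distribution over the experts before seeing their advice. That game has a different value, found by Abernethy et al. (2008). Nor do we treat real-valued advice, for which see Mukherjee and Schapire (2010).

The contributions are the following:

- Matching upper and lower bounds on the second-order term of the randomized mistake bound, for all $n$ and $k$.
- An adversary that forces $d$ mistakes on any deterministic learner with the smallest possible number of experts, up to a universal factor.
- The order of the gap between the randomized optimum and half the deterministic optimum, on both sides of a transition at $k=4^{n-o(n)}$.

## 2 Obtaining mistake bounds

Fix integers $n\ge2$ and $k\ge0$. In each round every expert announces a bit, the learner predicts $p\in[0,1]$, and the adversary reveals a label $y\in\{0,1\}$. The learner loses $|p-y|$, which is its probability of error if it guesses $1$ with probability $p$. The number of rounds is unlimited, but at all times some expert must have made at most $k$ mistakes.

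Let $M=M(n,k)$ be the minimax total loss. Let $M_{\det}=M_{\det}(n,k)$ be the minimax loss when $p$ must lie in $\{0,1\}$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Let $B_d$ be a binomial variable with parameters $d$ and $1/2$, and define

$$
F(d):=\Pr(B_d\le k),\qquad D:=\max\{d: nF(d)\ge1\}.
$$

Since $F(2k+1)=1/2$, we have $D\ge2k+1$.

**Theorem 2.1 (Binomial Weights; Cesa-Bianchi et al., 1996).** *For all $n$ and $k$, $M_{\det}\le D$.*

In the other direction, two experts that always disagree show that $M_{\det}\ge2k+1$.

Our results depend on how $D$ responds to changes in $n$. For $d>2k$ put

$$
f(d):=F(d)-F(d+1)=\tfrac12\Pr(B_d=k),\qquad h(d):=\frac{f(d)}{F(d)},\qquad \Lambda(d):=\ln\frac1{F(d)}.
$$

Up to rounding, $D$ solves $\Lambda(D)=\ln n$, and the increments of $\Lambda$ are of order $h$. So $1/h(D)$ plays the role of the derivative of $D$ with respect to $\ln n$. Appendix B shows that

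$$
\frac1{h(D)}\asymp\sigma,\qquad\text{where}\quad\sigma:=\sqrt{1+\frac{k}{\ln n}}.\tag{1}
$$

### 2.1 Approximating the optimal bounds

Three lines of earlier work relate $M$ and $M_{\det}$ to $D$.

#### 2.1.1 Bounds for many experts

When $n$ exceeds a threshold depending on $k$, Binomial Weights is optimal among deterministic learners up to an additive constant (Cesa-Bianchi et al., 1996). In the same type of regime, the Binning algorithm of Abernethy et al. (2006) gives $M\le M_{\det}/2+C$. Brânzei and Peres (2019) cover $k=o(\ln n)$, where they obtain $M\le(1/2+o(1))M_{\det}$.

#### 2.1.2 The bound of Filmus, Hanneke, Mehalel and Moran

Using the randomized Littlestone dimension, Filmus et al. (2023) prove

$$
M\le\frac D2+O(\sqrt D)\tag{2}
$$

for all $n$ and $k$, with a matching lower bound for $n=2$. Since $D\asymp k+\ln n$, the error term in (2) has order $\sigma\sqrt{\ln n}$.

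#### 2.1.3 Bounds from adaptive covering codes

Forcing $d$ mistakes on a deterministic learner amounts to winning the pathological liar game of Ellis et al. (2005), or equivalently to building an adaptive covering code. By Theorem 2.1, this takes at least $1/F(d)$ experts. Random advice and a union bound over label sequences show that $O(d/F(d))$ suffice. When $k/d$ is a fixed number in $(0,1/2)$, Cooper and Ellis (2010) reduce this to $O(\sqrt{\ln\ln d}/F(d))$.

## 3 Tighter randomized mistake bounds

We begin by removing the factor $\sqrt{\ln n}$ from (2). Call an expert *live* if it has made at most $k$ mistakes. Its *budget* $b_i$ is $k$ minus its number of mistakes. The *state* $s$ lists the budgets of the live experts. Once the advice is known, $s^y$ denotes the state that follows label $y$. Define

$$
V_r(s):=\sum_{i\text{ live}}\Pr(B_r\le b_i),\qquad U(s):=\frac12\sum_{r\ge0}\min\{1,V_r(s)\}-1.
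$$

The learner predicts

$$
p=\min\{1,\;U(s)-U(s^0)\}.\tag{3}
$$

The quantity $V_r$ is the volume of Berlekamp (1968), on which Binomial Weights is based. Rule (3) is close in spirit to the Binning algorithm, which also turns binomial tails into real-valued predictions. The improvement comes from the estimate of its loss.

**Theorem 3.1.** *Rule (3) can be computed in time polynomial in $n$ and $k$. Its total loss, and hence $M$, is at most*

$$
\frac{D-1}2+\frac1{2h(D+1)}\le\min\left\{\frac{D+1}2+\frac{k}{D-2k+2},\;\frac D2+C\sigma\right\}.
$$

*Proof.* Given in Appendix A. ∎

The next theorem shows that the order of this error term is right for every pair $(n,k)$.

**Theorem 3.2.** *For all $n\ge2$ and $k\ge0$,*

$$
M\ge\frac D2-1+c\sigma.
$$

*Proof.* Given in Appendix A. ∎

Together, the two theorems give

$$
2M-D+2\asymp\sqrt{1+\frac k{\ln n}}.\tag{4}
$$

In particular, $M-D/2$ is bounded on a set of pairs $(n,k)$ if and only if $k/\ln n$ is bounded on that set. When both $n$ and $k/\ln n$ are large, the constants in (4) are within a factor $1.74$ of each other.

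**Theorem 3.3.** *Let $\gamma=0.577\ldots$ be Euler's constant. If $n\to\infty$ and $k/\ln n\to\infty$, then*

$$
(\gamma-o(1))\sqrt{\frac k{\ln n}}\le2M-D\le(1+o(1))\sqrt{\frac k{\ln n}}.
$$

*Proof.* Given in Appendix A. ∎

## 4 Adversaries that match the Binomial Weights bound

Equation (4) compares $M$ with the guarantee of one deterministic algorithm. To compare it with the best one, we need a lower bound on $M_{\det}$ that is accurate to $O(\sigma)$. In view of (1), the adversary may waste only a constant factor in the number of experts.

**Theorem 4.1.** *Let $d>2k$ and*

$$
n\ge\frac{4000}{F(d)}+\log_4d.
$$

*Then the advice can be chosen adaptively so that, for every sequence of $d$ labels, some expert makes at most $k$ mistakes. Consequently $M_{\det}(n,k)\ge d$.*

*Proof.* Given in Appendix A. ∎

The constant has not been optimized. An additive logarithm is unavoidable, as the following characterization shows.

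**Theorem 4.2.** *For all $n$ and $k$, $M_{\det}\le2k+2^{n-1}$. For all $d>2k$, the least $n$ with $M_{\det}(n,k)\ge d$, denoted $N(d,k)$, satisfies*

$$
N(d,k)\asymp\frac1{F(d)}+\ln(d-2k).
$$

*Proof.* Given in Appendix A. ∎

The first statement uses the pairing strategy familiar from balancing games with finitely many moves (see Bárány, 1979). The second removes the factor $\sqrt{\ln\ln d}$ of Cooper and Ellis (2010), and it does not require $k/d$ to be fixed.

### 4.1 Insights on balancing the weights

The classical adversary gives each expert a weight, namely its probability of surviving the remaining rounds under random labels. It then splits the experts so that the total weight is nearly the same after either label. The split is rarely exact, and the imbalance can be lost in every round.

For fixed $k$, Spencer (1992) corrects such imbalances with the many experts whose budget is zero. When $k$ is large compared with $\ln n$, only a few experts carry significant weight during a long final stretch of the game, and a different correction is needed.

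We give a few experts, called *helpers*, weights that are linear in their performance, with slopes $1/d,\,2/d,\,4/d,\ldots$ Their advice then acts as a string of binary digits, which cancels the imbalance of the other experts up to $1/d$. When an ordinary expert becomes too influential to be cancelled, it is made the next helper. This doubles the range that the helpers cover.

Each conversion loses some weight. With the classical weights each loss could be a constant, and there can be logarithmically many conversions. We therefore weight an expert by its chance of ending in a narrow window just beyond the survival threshold. The losses then form a geometric series.

### 4.2 The helper method

Encode the advice by $v_i\in\{\pm1\}$ and the label by $y\in\{\pm1\}$. The *score* $x_i$ of expert $i$ starts at $0$ and changes by $yv_i$ in each round. After $d$ rounds, the expert has made at most $k$ mistakes if and only if $x_i\ge a$, where $a:=d-2k$. Put

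$$
u:=\frac d{a+\sqrt d},\qquad m:=\Big\lfloor\frac u4\Big\rfloor+1,\qquad\psi(x):=\max\Big\{0,\;1-\frac{|x-a+2-2m|}{2m}\Big\}.
$$

Let $S_r$ be a sum of $r$ independent uniform signs. For a score $x$ with $r$ rounds remaining, define

$$
w_r(x):=\mathbb E\,\psi(x+S_r)^2,\qquad\theta_r(x):=\frac{\sqrt{w_r(x)}}{\max\{\sqrt r,m\}}.
$$

For $r\ge1$ let $g_r(x):=\frac12\big(w_{r-1}(x+1)-w_{r-1}(x-1)\big)$, so that

$$
w_{r-1}(x\pm1)=w_r(x)\pm g_r(x).\tag{5}
$$

Experts that are not helpers are called *workers*. When there are $J$ helpers, their slopes $\lambda_i$ are $2^0/d,\ldots,2^{J-1}/d$, and their *capacity* is $\kappa:=2^J/d$. The adversary starts with the least $J\ge0$ for which $\kappa\ge\theta_d(0)$. With $r\ge1$ rounds remaining, it acts as follows.

1. Choose the advice so that
$$
\Big|\sum_{\text{workers}}v_i\,g_r(x_i)+\sum_{\text{helpers}}v_i\lambda_i\Big|\le\frac1d.\tag{6}
$$
2. Update the scores according to the label.
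3. If $r\ge2$ and some worker now has $\theta_{r-1}(x_i)>\kappa$, make one such worker a helper with slope $\kappa$. This doubles the capacity.

The proof of Theorem 4.1 shows that step 1 is always possible, and that the potential

$$
\Psi:=\sum_{\text{workers}}w_r(x_i)+\sum_{\text{helpers}}\lambda_i(x_i-a)\tag{7}
$$

falls by at most $36$ over the whole game.

## 5 The gain from randomization

We can now compare the two optimal bounds.

**Theorem 5.1.** *Let $\Gamma:=2M-M_{\det}+2$.*

*(a) For each $\beta\in(1,4)$ there is a constant $C_\beta$ such that, whenever $k\le\beta^n$,*

$$
0\le D-M_{\det}\le C_\beta\,\sigma\qquad\text{and}\qquad c\sigma\le\Gamma\le C_\beta\,\sigma.
$$

*(b) Whenever $k\ge4^n$, $\Gamma\asymp\sqrt{k\ln n}$.*

*Proof.* Given in Appendix A. ∎

Table 1 collects the results. Since $\Gamma\ge2M-D+2$ for all $n$ and $k$, randomization halves the optimal number of mistakes up to an additive constant exactly when $k=O(\ln n)$.

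**Table 1:** Order of the second-order terms. In the second row, $\beta<4$ is fixed.

| Range of $k$ | Earlier error term (2) | $2M-D+2$ | $2M-M_{\det}+2$ |
|---|---|---|---|
| $k\le\ln n$ | $O(\sqrt{\ln n})$ | $\Theta(1)$ | $\Theta(1)$ |
| $\ln n\le k\le\beta^n$ | $O(\sqrt k)$ | $\Theta(\sqrt{k/\ln n})$ | $\Theta(\sqrt{k/\ln n})$ |
| $k\ge4^n$ | $O(\sqrt k)$ | $\Theta(\sqrt{k/\ln n})$ | $\Theta(\sqrt{k\ln n})$ |

## 6 Conclusions

Up to an additive constant, the optimal randomized mistake bound exceeds half the Binomial Weights bound by $\Theta(\sqrt{k/\ln n})$, for all $n$ and $k$. This identifies the full range in which the question of Cesa-Bianchi et al. (1996) has a positive answer. Binomial Weights is itself optimal among deterministic learners to the same accuracy, until $k$ becomes exponential in $n$.

Two finer questions remain. Theorem 3.3 places the coefficient of $\sqrt{k/\ln n}$ between $\gamma$ and $1$ without identifying it. Also, although (4) and Theorem 4.2 hold for all parameters, Theorem 5.1 does not describe how $\Gamma$ passes from one order to the other inside the window $k=4^{n-o(n)}$.

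# Appendix

## A Proofs

The proofs use Lemmas B.1 and B.2, which concern only the binomial distribution.

### Proof of Theorem 3.1

Let $s$ be a nonempty state and fix the advice. Each expert is wrong for exactly one label, so

$$
V_{r+1}(s)=\tfrac12\big(V_r(s^0)+V_r(s^1)\big).
$$

Put $\Delta_y:=U(s)-U(s^y)$. Budgets never increase, so $\Delta_y\ge0$. Concavity of $\min\{1,\cdot\}$ gives

$$
\Delta_0+\Delta_1=\sum_{r\ge0}\min\{1,V_r(s)\}-\frac12\sum_{y}\sum_{r\ge0}\min\{1,V_r(s^y)\}\ge\min\{1,V_0(s)\}=1.
$$

Hence rule (3) has $p\le\Delta_0$ and $1-p\le\Delta_1$. The loss in each round is therefore at most the decrease of $U$.

In a nonempty state $V_r\ge2^{-r}$, so $U\ge0$. The total loss is thus at most the initial value of $U$, which is

$$
\frac12\sum_{r\ge0}\min\{1,nF(r)\}-1=\frac{D-1}2+\frac12\sum_{r>D}nF(r).
$$

Since $h$ is nondecreasing and $nF(D+1)<1$, the last sum is at most $\sum_{j\ge0}(1-h(D+1))^j=1/h(D+1)$. The two simplified bounds follow from Lemma B.1(b) and from (1).

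Finally, $\sum_{r\ge0}\Pr(B_r\le b)=2(b+1)$, and $V_r(s)<1$ for $r>D$. Therefore

$$
U(s)=\sum_{i\text{ live}}(b_i+1)-1-\frac12\sum_{r=0}^D\big(V_r(s)-1\big)_+.
$$

As $D\le4k+2\ln n$ by Lemma B.1(c), this can be evaluated in polynomial time. ∎

### Proof of Theorem 3.2

**Reduction to a survival time.** This step is the random-label argument behind the randomized Littlestone dimension (Filmus et al., 2023). Let $M(s)$ be the minimax loss from a nonempty state $s$, and set $M(\emptyset):=-1$. For every advice vector,

$$
M(s)\ge\tfrac12+\tfrac12\big(M(s^0)+M(s^1)\big).\tag{8}
$$

If both successors are nonempty, (8) follows by averaging the two terms in

$$
M(s)\ge\inf_p\max\{p+M(s^0),\,1-p+M(s^1)\}.
$$

If one successor is empty, then all live experts agree and have budget zero. The other successor is then $s$, and (8) reads $M(s)\ge M(s)/2$.

Now draw the labels uniformly at random, and let $\tau$ be the first round after which no expert is live. Iterating (8) up to time $\min\{\tau,t\}$ and letting $t\to\infty$ gives

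$$
2M\ge\mathbb E\tau-2\tag{9}
$$

for any way of choosing the advice.

**The advice.** Form $q:=\lfloor n/2\rfloor$ pairs of experts. A leftover expert copies another one. In each round the members of a pair give opposite advice, determined by a fresh fair coin.

For $d\le2k$, every pair has a live member after $d$ rounds. For $d>2k$ it has at most one, and it has one with probability $2F(d)$, independently of the other pairs. With $G(z):=(1-2z)^q$, this gives

$$
\mathbb E\tau-D=\sum_{j\ge0}\big(1-G(F(D+j))\big)-\sum_{d=2k+1}^{D-1}G(F(d)).\tag{10}
$$

**Cancelling the negative sum.** Put $\varphi:=f(D)$ and $H:=F(D)/\varphi=1/h(D)\ge2$. Both $f$ and $G$ are nonincreasing. So for $2k+1\le d'\le D$,

$$
\sum_{d=2k+1}^{d'-1}G(F(d))\le\frac1\varphi\sum_{d=2k+1}^{d'-1}f(d)\,G(F(d))\le\frac1\varphi\int_{F(d')}^{1/2}G(z)\,dz.\tag{11}
$$

Monotonicity of $f$ also gives $F(D+j)\ge F(D)-j\varphi$. Since $1-G$ is nonnegative and nondecreasing,

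$$
\sum_{0\le j<H}\big(1-G(F(D+j))\big)\ge\frac1\varphi\int_0^{F(D)}(1-G(z))\,dz.
$$

Subtract (11) with $d'=D$ from this inequality. The right-hand side becomes

$$
\frac1\varphi\Big(F(D)-\int_0^{1/2}G(z)\,dz\Big)=\frac1\varphi\Big(F(D)-\frac1{2q+2}\Big),
$$

which is nonnegative because $F(D)\ge1/n$ and $2q+2>n$. Hence

$$
\mathbb E\tau-D\ge\sum_{H\le j<2H}\big(1-G(F(D+j))\big).\tag{12}
$$

**The remaining terms.** Let $u(d)$ be as in Lemma B.1, so that $H\le8u(D)$ and $u(D)^2\le D$. For $0\le j\le2H$,

$$
\frac1{u(D+j)}=\frac{D-2k+j}{D+j}+\frac1{\sqrt{D+j}}\le\frac1{u(D)}+\frac jD\le\frac{17}{u(D)}.
$$

By Lemma B.1(b), $h(D+j)\le C/H$ in this range. As $h\le1/2$, we have $1-h\ge e^{-2h}$, so $F(D+j)\ge cF(D)\ge c/n$.

Since $1-G(z)\ge1-e^{-2qz}$ and $2q\ge n/2$, every term in (12) is at least a positive universal constant. There are at least $H/2$ terms, so $\mathbb E\tau\ge D+cH$. The theorem follows from (9) and (1). ∎

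### Proof of Theorem 3.3

Let $a=D-2k$ and $H=1/h(D)$. By (14), $\Lambda(D)\sim\ln n$, which tends to infinity and is $o(k)$. Lemma B.1(c) then gives $a^2/D\to\infty$ and $a/D\to0$. In particular $D\sim2k$. By Lemma B.2,

$$
a\sim\sqrt{4k\ln n},\qquad H\sim\frac Da\sim\sqrt{\frac k{\ln n}}.
$$

The upper bound now follows from Theorem 3.1 and $h(D+1)\ge h(D)$.

For the lower bound, fix $K>0$. Since $H=o(a)$, Lemma B.2 gives $h(D+j)\sim1/H$ uniformly for $|j|\le KH+1$. Also $nF(D)\to1$, because $h(D)\to0$. Thus, uniformly in this range,

$$
nF(D+j)\sim e^{-j/H},\qquad G(F(D+j))=\exp(-e^{-j/H})+o(1).
$$

Take $d'=D-\lceil KH\rceil$. By (11), the terms of the negative sum in (10) with $d<d'$ add up to at most

$$
\frac{G(F(d'))}{\varphi\,(2q+2)}\le H\,G(F(d')).
$$

Therefore

$$
\liminf\frac{\mathbb E\tau-D}H\ge\int_0^K\big(1-e^{-e^{-x}}\big)\,dx-\int_{-K}^0e^{-e^{-x}}\,dx-e^{-e^K}.
$$

As $K\to\infty$, the right-hand side tends to the mean of the standard Gumbel law, which is $\gamma$. Inequality (9) completes the proof, since $H\to\infty$. ∎

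### Proof of Theorem 4.1

We use the notation of Section 4.2. A score $x$ that occurs with $r$ rounds remaining satisfies $x+r\equiv a\pmod 2$. For such scores, $\psi(x+S_r)>0$ implies $x+S_r\ge a$.

**Properties of the weights.** Let $r\ge1$, let $x$ be such a score, and write $w=w_r(x)$ and $\theta=\theta_r(x)$. We claim:

- (i) $|g_r(x)|\le\theta\le1/m$.
- (ii) $\theta_{r-1}(x\pm1)\le2\theta$.
- (iii) $\theta\,(a-x)_+\le1$ and $w+\theta\,(a-x)_+\le3(2m\theta)^{1/6}$.
- (iv) $w_d(0)\ge F(d)/96$.

For (i), let $\xi_1$ be the first sign in $S_r$. By symmetry of the signs,

$$
g_r(x)=\mathbb E\big[\psi(x+S_r)^2\xi_1\big]=\frac1r\,\mathbb E\big[\psi(x+S_r)^2S_r\big].
$$

Cauchy–Schwarz and $0\le\psi\le1$ give $|g_r(x)|\le\sqrt{w/r}$. Next, $|\psi(z+1)-\psi(z-1)|\le1/m$ for all $z$. Factoring the difference of squares in the definition of $g_r$ gives

$$
|g_r(x)|\le\frac{\mathbb E\,\psi(x+S_r)}m\le\frac{\sqrt w}m.
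$$

These two bounds and $w\le1$ prove (i).

For (ii), equation (5) and nonnegativity give $w_{r-1}(x\pm1)\le2w$. Since $m\ge1$, we also have $\max\{\sqrt r,m\}\le\sqrt2\max\{\sqrt{r-1},m\}$.

For (iii), we may assume $w>0$. If $x<a$, Hoeffding's inequality gives $w\le\Pr(S_r\ge a-x)\le e^{-(a-x)^2/(2r)}$. Hence, for every $x$,

$$
\theta\,(a-x)_+\le\sqrt{2w\ln(1/w)}\le\min\{1,\,2w^{1/4}\}.
$$

The function $\psi$ is nonzero on at most $2m$ integers of a given parity, and $S_r$ takes each value with probability at most $1/\sqrt r$. Together with $w\le1$, this gives $w\le2m/\max\{\sqrt r,m\}$, that is, $w^{3/2}\le2m\theta$. Therefore

$$
w+\theta\,(a-x)_+\le3w^{1/4}\le3(2m\theta)^{1/6}.
$$

For (iv), the final score $a+2j$ corresponds to $k-j$ mistakes, and $\psi(a+2j)=(j+1)/m$ for $0\le j<m$. These $j$ are at most $u/4$, so Lemma B.1(b) gives

$$
w_d(0)\ge\frac12\Pr(B_d=k)\sum_{j=0}^{m-1}\Big(\frac{j+1}m\Big)^2\ge\frac m6\Pr(B_d=k).
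$$

The same lemma gives $F(d)\le4u\Pr(B_d=k)\le16m\Pr(B_d=k)$, which proves (iv).

**The strategy is well defined.** We show that at the start of each round, every worker has $\theta_r(x_i)\le\kappa$. This holds initially by the choice of $J$. If it holds before a round, then by (ii) every worker has $\theta_{r-1}(x_i)\le2\kappa$ after it. If any of these values exceeds $\kappa$ and a round remains, step 3 doubles the capacity. So the property persists.

To carry out step 1, give signs to the workers one at a time, making each term $v_ig_r(x_i)$ oppose the current partial sum. By (i), the resulting sum lies in $[-\kappa,\kappa]$. If $J=0$, this is already (6). If $J\ge1$, the sums $\sum_{\text{helpers}}v_i\lambda_i$ range over all odd multiples of $1/d$ in $(-\kappa,\kappa)$. One of them cancels the workers' sum up to $1/d$.

**The initial potential.** Since $\theta_d(0)\le1/\sqrt d$, there are at most $\log_4d+1$ initial helpers. So there are at least $3999/F(d)$ workers. By minimality of $J$, the initial slopes add up to at most $2\theta_d(0)$. By (iii) and (iv), the potential (7) starts at

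$$
\Psi\ge\frac{3999}{96}-2\theta_d(0)\,a\ge\frac{3999}{96}-2>39.
$$

**The decrease of the potential.** By (5) and (6), a round changes $\Psi$ by at most $1/d$, whatever the label. The $d$ rounds thus cost at most $1$ in total.

Suppose that step 3 converts a worker with score $x$ and current values $w$ and $\theta$. Its slope $\lambda$ satisfies $\lambda<\theta\le2\lambda$. By (iii), the conversion lowers $\Psi$ by

$$
w+\lambda(a-x)\le w+\theta\,(a-x)_+\le3(4m\lambda)^{1/6}.
$$

The slopes assigned in successive conversions double each time, and by (i) they are all below $1/m$. So all conversions together cost at most

$$
3\cdot4^{1/6}\sum_{j\ge0}2^{-j/6}<35.
$$

**Conclusion.** At the end $\Psi>0$, so some term of (7) is positive. Either a worker has $\psi(x_i)>0$ or a helper has $x_i>a$. In both cases $x_i\ge a$, so that expert has made at most $k$ mistakes.

This holds for every label sequence. Against a deterministic learner, the adversary may therefore contradict all $d$ predictions. ∎

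### Proof of Theorem 4.2

**The pairing bound.** Group the advice vectors into the $2^{n-1}$ classes $\{v,-v\}$. In each round the learner recalls its last mistake in the current class, and follows the experts that were right on that occasion. If there was no such mistake, it predicts arbitrarily.

On two consecutive mistakes in a class, the sets of wrong experts are complementary. So if the learner makes $\mu$ mistakes in a class, every expert makes at least $(\mu-1)/2$ in that class. Summing over the classes gives $M_{\det}\le2k+2^{n-1}$.

**Lower bound on $N(d,k)$.** Put $a=d-2k$. The pairing bound gives $N(d,k)\ge1+\log_2a$, and Theorem 2.1 gives $N(d,k)\ge1/F(d)$.

**Upper bound on $N(d,k)$.** If $a^2\ge d$, then $\log_4d\le\log_2a$ and Theorem 4.1 suffices.

If $a^2<d$, apply Theorem 4.1 with $d'=a^2$ and $k'=(a^2-a)/2$. Here $d'-2k'=a$, and Lemma B.1(c) gives $\Pr(B_{d'}\le k')\ge e^{-36}$. So at most $C+\log_2a$ experts are needed to produce a score of at least $a$ after $d'$ rounds.

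Give each of these experts a twin that copies it for $d'$ rounds and contradicts it afterwards. The average score of a pair does not change after round $d'$. Hence some expert has score at least $a$ after round $d$, and $N(d,k)\le2(C+\log_2a)$. ∎

### Proof of Theorem 5.1

Lemma B.1(c) and $\Lambda(D)\le\ln n$ give

$$
0\le D-M_{\det}\le D-2k\le\sqrt{2(4k+2\ln n)\ln n}\le3\sigma\ln n.\tag{13}
$$

**(a)** By (4), it suffices to prove $D-M_{\det}\le C_\beta\sigma$. By (13), we may assume that $n$ exceeds any given constant depending on $\beta$.

Put $\eta:=(1-\log_4\beta)/2$ and $A:=4000/\eta$. For large $n$ we have $n\ge A^2$ and

$$
\log_4D\le\log_4(4\beta^n+2\ln n)\le(1-\eta)n.
$$

Let $d$ be the largest integer with $F(d)\ge A/n$. Then $2k+1\le d\le D$ and $4000/F(d)+\log_4d\le n$. Theorem 4.1 gives $M_{\det}\ge d$.

Moreover $\Lambda(d+1)>\ln(n/A)\ge\frac12\ln n$, so $h(d+1)\ge c/\sigma$ by Lemma B.1(d). If $D>d$, monotonicity of $h$ yields

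$$
\frac1n\le F(D)\le\frac An\exp\Big(-\frac{c\,(D-d-1)}\sigma\Big).
$$

Thus $D-d\le1+C\sigma\ln A$.

**(b)** The upper bound follows from (4) and (13), because $k\ge\ln n$.

For the lower bound, Lemma B.1(c) and (14) give

$$
D-2k\ge\sqrt D\,\Big(\sqrt{\tfrac1{18}\ln n}-1\Big).
$$

Theorem 4.2 gives $M_{\det}\le2k+\sqrt k/2$. Since $D\ge2k$, there is a universal $n_1$ such that $\Gamma\ge D-M_{\det}\ge c\sqrt{k\ln n}$ for $n\ge n_1$. For $n<n_1$, equation (4) and Theorem 2.1 give $\Gamma\ge c\sigma\ge c\sqrt{k\ln n}/\ln n_1$. ∎

## B Derivation of the binomial estimates

For $d>2k$ write $a=d-2k$ and $u=u(d)=d/(a+\sqrt d)$. Note that $1/2\le u\le\sqrt d$. For $j\ge0$ let

$$
\rho_j:=\frac{\Pr(B_d=k-j)}{\Pr(B_d=k)},\qquad\text{so that}\qquad\sum_{j\ge0}\rho_j=\frac{F(d)}{\Pr(B_d=k)}=\frac1{2h(d)}.
$$

**Lemma B.1.** *On the range $d>2k$ the following hold.*

*(a) $f$ is nonincreasing, $h$ is nondecreasing, and $h\le1/2$.*

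*(b) $\rho_j\ge1/2$ for $0\le j\le u/4$, and*

$$
\frac u8\le\frac1{2h(d)}\le\min\Big\{4u,\;1+\frac k{a+1}\Big\}.
$$

*(c) $\max\{\ln2,\;a^2/(2d)\}\le\Lambda(d)\le9(a+\sqrt d)^2/d$, and $d\le4k+2\Lambda(d)$.*

*(d) $1/h(d)\asymp\sqrt{1+k/\Lambda(d)}$.*

*Proof.* For $j\le k$,

$$
\rho_j=\prod_{i=0}^{j-1}\frac{k-i}{d-k+i+1}=\prod_{i=0}^{j-1}\Big(1-\frac{a+2i+1}{d-k+i+1}\Big).
$$

(a) Each $\rho_j$ is nonincreasing in $d$, and $\rho_0=1$. This gives the claims on $h$. Also $f(d+1)/f(d)=(d+1)/(2(d+1-k))\le1$.

(b) The denominators in the product lie in $[d/2,d]$, and $\sum_{i<j}(a+2i+1)=j(a+j)$. Hence

$$
1-\frac{2j(a+j)}d\le\rho_j\le\exp\Big(-\frac{j(a+j)}d\Big).
$$

This remains true for $j>k$, where $\rho_j=0$ and $j(a+j)>d/2$.

If $j\le u/4$, then $j(a+j)\le j(a+\sqrt d)\le d/4$, so $\rho_j\ge1/2$. There are at least $u/4$ such indices, which gives the lower bound. Comparison with an integral gives

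$$
\sum_j\rho_j\le1+\min\{d/a,\sqrt d\}\le1+2u\le4u.
$$

Finally, $\rho_j\le(k/(d-k+1))^j$, and this geometric series sums to $1+k/(a+1)$.

(c) The lower bounds are $F(d)\le1/2$ and Hoeffding's inequality. By (a) and (b),

$$
\Lambda(d)=\ln2-\sum_{t=2k+1}^{d-1}\ln(1-h(t))\le\ln2+2a\,h(d)\le\ln2+\frac{8a}u\le\frac{9(a+\sqrt d)^2}d.
$$

Moreover $a\le\sqrt{2d\Lambda(d)}\le d/2+\Lambda(d)$, which gives $d\le4k+2\Lambda(d)$.

(d) Part (c) gives $\Lambda(d)\asymp d/u^2$. It also gives $d\asymp k+\Lambda(d)$, because $d>2k$ and $F(d)\ge2^{-d}$. By (b),

$$
\frac1{h(d)}\asymp u\asymp\sqrt{\frac d{\Lambda(d)}}\asymp\sqrt{1+\frac k{\Lambda(d)}}.\qquad∎
$$

Since $F(D)\ge1/n>F(D+1)\ge F(D)/2$ and $F(D)\le1/2$, we have

$$
\tfrac12\ln n\le\max\{\ln2,\;\ln n-\ln2\}\le\Lambda(D)\le\ln n.\tag{14}
$$

Together with Lemma B.1(d), this proves (1).

**Lemma B.2.** *Along any sequence of pairs $(d,k)$ with $a^2/d\to\infty$ and $a/d\to0$, we have $h(d)\sim a/d$ and $\Lambda(d)\sim a^2/(2d)$.*

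*Proof.* By Lemma B.1(b), $\sum_j\rho_j\le1+k/(a+1)\sim d/(2a)$.

Fix $K>0$. The indices $i\le Kd/a$ are $o(a)$, so the corresponding factors in the product for $\rho_j$ are uniformly $1-(2+o(1))a/d$. Thus

$$
\sum_j\rho_j\ge\big(1-e^{-2K}-o(1)\big)\frac d{2a}.
$$

Letting $K\to\infty$ gives $h(d)\sim a/d$.

Now fix $\varepsilon>0$ and consider the sum for $\Lambda(d)$ in the proof of Lemma B.1(c). By the first part, the terms with $t-2k\ge\varepsilon a$ are uniformly $(1+o(1))(t-2k)/d$. The other terms contribute at most $2\varepsilon a\,h(d)$. Summing and letting $\varepsilon\to0$ gives $\Lambda(d)\sim a^2/(2d)$. ∎
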